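# The minimax theorem of Seifert, Gasser & Wolf: a short proof

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Consider regression on $n>p$ distinct design points, with errors having finite fourth moments and with the $p$th divided differences of the regression function confined to an ellipsoid. Seifert, Gasser & Wolf (1993) proved that the estimator of Gasser, Sroka & Jennen-Steinmetz is then the unique minimax estimator of residual variance among equally weighted difference-based estimators of order at most $p$. A simpler, self-contained proof is given. It needs neither moment formulae for quadratic forms nor a characterization of divided differences. Uniqueness is read off from the positions of the first and last nonzero entries in the rows of one matrix. Extensions to higher orders and to random designs on $[0,1]$ follow.

*Some key words:* Band matrix; Divided differences; Minimax estimation; Nonparametric regression; Residual variance.

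## 1. INTRODUCTION

The residual variance of a nonparametric regression can be estimated without fitting a curve, by adding the squares of local differences of the observations. Rice (1984) used first differences, Gasser, Sroka & Jennen-Steinmetz (1986) used second differences adapted to the design, and Hall, Kay & Titterington (1990) used the differences of least asymptotic variance. Dette, Munk & Wagner (1998) compared the exact mean squared errors of such estimators. Buckley, Eagleson & Silverman (1988) derived a minimax estimator among nonnegative quadratic forms that are unbiased for straight lines.

The finite sample minimax theorem for differences is Theorem 2 of Seifert, Gasser & Wolf (1993), and their proof is the only one known to us. The model is $y=r+\varepsilon$, where $r=(r(x_1),\ldots,r(x_n))'$ contains the values of an unknown function at fixed points $x_1<\ldots<x_n$. The errors have mean zero, variance $\sigma^2$ and finite fourth moments. Their joint distribution is arbitrary but does not depend on $r$; independence will not be needed. The risk of an estimator is $\mathrm{MSE}(\hat\sigma^2)=E(\hat\sigma^2-\sigma^2)^2$.

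In § 2 the theorem is proved in full, and the argument is compared with the original one. Two extensions are given in § 3.

## 2. THE MINIMAX THEOREM

### 2·1. *Difference-based estimators*

Write $\|\cdot\|$ for the Euclidean norm and $M_i$ for the $i$th row of a matrix $M$. A difference-based estimator of order $m$, where $0\le m<n$, is $\hat\sigma^2=\|Dy\|^2$, with $D$ an $(n-m)\times n$ matrix such that, for all $i$,

$$
D_i \text{ vanishes outside columns } i,\ldots,i+m,\qquad \|D_i\|^2=1/(n-m). \tag{1}
$$

The second condition is the equal weighting (13) of Seifert et al. Changing the sign of a row does not change the estimator.

Fix $p$ with $1\le p<n$. Let $\mathcal P$ be the space of vectors $(q(x_1),\ldots,q(x_n))'$ with $q$ a polynomial of degree less than $p$.

*Definition* 1. A GSJ-estimator of order $p$ is a difference-based estimator of order $p$ such that $Dv=0$ for all $v\in\mathcal P$.

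Its existence and uniqueness are not assumed. Both come out of the proof.

### 2·2. *Divided differences*

Starting from the identity matrix $\Delta^{(0)}$, define

$$
\Delta^{(k)}_i=\frac{\Delta^{(k-1)}_{i+1}-\Delta^{(k-1)}_{i}}{x_{i+k}-x_i}\qquad(i=1,\ldots,n-k),
$$

and put $\Delta=\Delta^{(p)}$. Each step keeps the first nonzero position of a row and moves the last one a column to the right. Hence

$$
\text{the first and last nonzero entries of }\Delta_i\text{ are in columns } i \text{ and } i+p. \tag{2}
$$

To connect $\Delta$ with Definition 1 we need the classical fact that its null space is $\mathcal P$. For completeness, let $u$ be the vector of formal power series $u_i=(1-tx_i)^{-1}=\sum_j t^jx_i^j$. Since $(1-tx_i)-(1-tx_{i+k})=t(x_{i+k}-x_i)$, induction gives

$$
\Delta_i^{(k)}u=t^k\prod_{l=0}^k(1-tx_{i+l})^{-1};
$$

compare de Boor (2005, formula (39)). For $k=p$ the coefficients of $1,t,\ldots,t^{p-1}$ vanish, so the null space contains $\mathcal P$. Both spaces have dimension $p$, because $\Delta$ has rank $n-p$ by (2), and a nonzero polynomial of degree less than $p$ cannot vanish at $n$ points.

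For $c\ge0$ and a nonsingular $(n-p)\times(n-p)$ matrix $R$, the smoothness class (17)–(18) of Seifert et al. is

$$
\mathcal S=\{r:\|R\Delta r\|^2\le c\sigma^2\}. \tag{3}
$$

### 2·3. *The theorem and its proof*

THEOREM 1 (Seifert, Gasser & Wolf). *Let $n>p\ge1$, $x_1<\ldots<x_n$, $c\ge0$ and $R$ be nonsingular, and let the errors have finite fourth moments. There is exactly one GSJ-estimator of order $p$, namely*

$$
\hat\sigma^2_{\rm GSJ}=\frac1{n-p}\sum_{i=1}^{n-p}\frac{(\Delta_iy)^2}{\|\Delta_i\|^2}. \tag{4}
$$

*Its mean squared error is bounded on $\mathcal S$, and that of every other estimator satisfying* (1) *with $m\le p$ is unbounded. It is therefore the unique minimax estimator in this class.*

*Proof.* We ask whether the rows of $D$ lie in the row space of $\Delta$, that is whether $D=W\Delta$ for some matrix $W$. Equivalently, $D$ vanishes on the null space of $\Delta$.

If not, choose $v$ with $\Delta v=0$ and $Dv\neq0$. Every multiple $r=tv$ belongs to $\mathcal S$. As $t\to\infty$, $\hat\sigma=\|tDv+D\varepsilon\|\to\infty$ for every $\varepsilon$, so the mean squared error tends to infinity by Fatou's lemma.

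If $D=W\Delta$, then $Dr=WR^{-1}(R\Delta r)$ has norm at most some constant $K$ on $\mathcal S$. Thus $\hat\sigma\le K+\|D\varepsilon\|$ and

$$
\mathrm{MSE}(\hat\sigma^2)\le E(K+\|D\varepsilon\|)^4+\sigma^4<\infty .
$$

Only one estimator is of this second kind. In $D_i=\sum_jw_{ij}\Delta_j\ne0$, let $a$ and $b$ be the first and last $j$ with $w_{ij}\neq0$. By (2), column $a$ receives a nonzero contribution from $\Delta_a$ alone, and column $b+p$ from $\Delta_b$ alone. So $D_i$ is nonzero in both columns, and (1) gives

$$
i\le a\le b\le i+m-p. \tag{5}
$$

As $m\le p$, this forces $m=p$ and $a=b=i$. Hence $D_i$ is a multiple of $\Delta_i$, and (1) fixes it as $\pm(n-p)^{-1/2}\Delta_i/\|\Delta_i\|$. Conversely, these rows satisfy (1), and they give (4).

Since the null space of $\Delta$ is $\mathcal P$, being of the second kind is precisely the condition in Definition 1. □

### 2·4. *Comparison with the original proof*

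The plan of showing that a single estimator has bounded risk is due to Seifert et al., as is the use of regression functions that the constraint does not penalize. They carry it out with three further ingredients, none of which is needed here.

(i) They quote from de Boor (1978) that divided differences are the only differences of the relevant length that annihilate $\mathcal P$.

(ii) They prove separately, by a rank argument in each window of $p+1$ points, that the GSJ-estimator is unique.

(iii) They bound the risk through an eigenvalue estimate and the exact variance of a quadratic form (Rao & Kleffe, 1988). This formula has skewness and kurtosis terms, and the bounding of its terms is left to the reader.

Inequality (5) replaces both (i) and (ii), and disposes of the orders $m<p$ at the same time. The triangle inequality replaces (iii), which is why the errors may be dependent. Polynomials play no part in showing that (4) is the unique minimax estimator. They serve only to recognize it as the estimator of Definition 1.

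The observation behind (5), that rows with distinct starting and ending positions cannot cancel at their ends, is not new. In coding and systems theory it is called the predictable span property (Forney, 2011). The contribution here is its use for this theorem.

## 3. SOME EXTENSIONS

### 3·1. *Higher orders and other penalties*

Apart from its last sentence, the proof uses nothing about $\Delta$ except (2), and it uses $m\le p$ only after (5). It therefore gives the following result as well.

THEOREM 2. *In the setting of Theorem* 1, *replace $\Delta$ in* (3) *by any $(n-p)\times n$ matrix $L$ with property* (2). *An estimator satisfying* (1), *of any order $m<n$, has bounded mean squared error on $\mathcal S$ if and only if $m\ge p$ and each $D_i$ is a linear combination of $L_i,\ldots,L_{i+m-p}$. Among those of order at most $p$, the unique minimax estimator is* (4) *with $L$ in place of $\Delta$.*

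*Proof.* As before, the risk is bounded if and only if $D=WL$ for some $W$, and then (5) holds for every row. □

For $L=\Delta$ and $m=p+1$, bounded risk thus means that each $D_i$ combines $\Delta_i$ and $\Delta_{i+1}$. The compromise estimator in § 2·4 of Seifert et al. has this form. For equidistant designs, Dai, Tong & Tong (2022) study which longer differences annihilating low-degree polynomials have least asymptotic variance.

### 3·2. *Random designs*

Theorem 3 of Seifert et al. treats random designs on $[0,1]$ under a Lipschitz condition on the $p$th derivative of $r$. That condition can be dropped. Let $\mathcal F$ be any class of functions on $[0,1]$ that contains the polynomials of degree less than $p$, and whose members have an absolutely continuous $(p-1)$th derivative and satisfy

$$
\int_0^1\{r^{(p)}(x)\}^2\,dx\le c\sigma^2 .
$$

THEOREM 3. *Let the $n>p$ design points be random, in $[0,1]$ and almost surely distinct. Let the errors have finite fourth moments, and let the joint distribution of design and errors not depend on $r$. Consider estimators of order $m\le p$ whose matrix $D$ is a measurable function of the design satisfying* (1) *almost surely. The mean squared error is bounded on $\mathcal F$ if and only if the estimator is almost surely* (4).

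*Proof.* Let $q$ be the Taylor polynomial of $r$ at $0$ of degree at most $p-1$. The integral form of the remainder gives $|r-q|\le\int_0^1|r^{(p)}|\le c^{1/2}\sigma$ on $[0,1]$. By (1) and the Cauchy–Schwarz inequality, $\|Dv\|\le\|v\|$ for every $v$. The matrix of (4) annihilates $\mathcal P$, so for every design

$$
\hat\sigma_{\rm GSJ}=\|D(r-q+\varepsilon)\|\le(nc)^{1/2}\sigma+\|\varepsilon\|.
$$

Its risk is therefore bounded on $\mathcal F$.

For any other estimator, the proof of Theorem 1 shows that with positive probability $D$ does not annihilate $\mathcal P$. Hence, for some $j<p$, the event $D(x_1^j,\ldots,x_n^j)'\ne0$ has positive probability. Take $r(x)=tx^j$ and let $t\to\infty$. On that event $\hat\sigma\to\infty$, and Fatou's lemma shows that the risk is unbounded. □
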